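\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\D}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\one}{\mathbf 1}
\newcommand{\negl}{\mathrm{negl}}

\title{Optimal Acceleration of Bayesian Optimization by Knowledge Transfer:\\
Regret Below $\sqrt T$ and Matching Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how far $N$ evaluations of a source function $g$ can reduce the regret of Bayesian optimization on a target $f=g+\delta$. For a difference $\delta$ of fixed amplitude, the DeltaBO bound of Lin, Zhao, Kolar and Liu never falls below $\sqrt T$, where $T$ is the number of target evaluations. That rate is attainable with no source data. We consider a Mat\'ern source of any smoothness $\nu$, in any dimension, and a Mat\'ern or squared exponential difference that is at least as smooth. We give an algorithm, ProbeBO, and matching lower bounds for all algorithms and all fixed source designs. At fixed amplitude, transfer can lower the exponent of $T$ exactly when $\nu<2$ and $\delta$ is strictly smoother than $g$. With a squared exponential difference and enough source data, the regret at fixed confidence is polylogarithmic for $\nu\le1$ and of order $T^{(2\nu-2)/(3\nu-2)}$ for $1<\nu<2$. The optimal expected regret has the latter order for $4/3\le\nu<2$ and order $T^{\nu/4}$ for $\nu\le4/3$. We also find the optimal dependence on $N$ and on the amplitude of $\delta$.
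\end{abstract}

\section{INTRODUCTION}

Bayesian optimization (BO) is used when each evaluation of an objective is expensive, as in model tuning and laboratory experiments. Records from a similar task often exist before the first evaluation is made. A natural model writes the target as $f=g+\delta$, where the source $g$ has been observed $N$ times and the difference $\delta$ is simpler than $g$.

For this model, \citet{lin} proposed DeltaBO and stated the regret bound
\begin{equation}\label{eq:old}
R_T=\tO\Bigl(T\sqrt{\gamma_{g,N}/N}+\sqrt{T\gamma_{\delta,T}}\Bigr),
\end{equation}
where $\gamma$ denotes maximum information gain. They left lower bounds open. The bound can be much smaller than the classical $\tO(\sqrt{T\gamma_{f,T}})$. The classical bound is itself loose, however: for standard smooth priors, GP-UCB has regret $\tO(\sqrt T)$ without any source data \citep{iwazaki,zheng}. At fixed amplitude, \eqref{eq:old} does not improve on this even when $N=\infty$. Can transfer change the rate of BO at all, and if so, what is the best rate?

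We answer both questions for Mat\'ern sources. A rough source has sharp peaks, and a smooth difference can move the maximizer of a sharp peak only slightly. Once the source is known, a crude estimate of the slope of $\delta$ therefore locates the target's maximizer accurately. Table~\ref{tab} shows the resulting rates.

\begin{table}[t]
\centering\small
\caption{Regret, up to logarithms, for a Mat\'ern-$\nu$ source, a squared exponential difference of amplitude $1$ and a space-filling source design. The source term $S_N\le\sqrt T$ is defined in \eqref{eq:SN} and vanishes as $N\to\infty$. The last four rows have matching lower bounds (Corollary~\ref{cor:rates}).}\label{tab}
\medskip
\begin{tabular}{lccc}
\toprule
\textbf{Algorithms}&\textbf{Fixed confidence}&\textbf{Expectation}&\textbf{Transfer}\\
\midrule
GP-UCB \citep{srinivas}&$\sqrt{T\gamma_{f,T}}$&--&No\\
GP-UCB, large $\nu$ \citep{iwazaki,zheng}&$\sqrt T$&$\sqrt T$&No\\
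DeltaBO \citep{lin}&$TN^{-\frac{\nu}{2\nu+d}}+\sqrt T$&--&Yes\\
\midrule
ProbeBO, $\nu\le1$&$S_N+1$&$S_N+T^{\nu/4}$&Yes\\
ProbeBO, $1<\nu\le4/3$&$S_N+T^{\frac{2\nu-2}{3\nu-2}}$&$S_N+T^{\nu/4}$&Yes\\
ProbeBO, $4/3<\nu<2$&$S_N+T^{\frac{2\nu-2}{3\nu-2}}$&$S_N+T^{\frac{2\nu-2}{3\nu-2}}$&Yes\\
ProbeBO, $\nu\ge2$&$\sqrt T$&$\sqrt T$&Yes\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{itemize}
\item We propose ProbeBO and bound its regret for every source design (Theorem~\ref{thm:upper}). For $\nu<2$ and a smoother difference, the second term of \eqref{eq:old} is replaced by one polynomially smaller than $\sqrt T$. For $\nu>2$, the exponent of $N$ improves from $\nu/(2\nu+d)$ to $(2\nu-2)/(2\nu+d)$.
\item We prove matching lower bounds (Theorem~\ref{thm:lower}). They determine the optimal expected regret jointly in $T$, $N$ and the amplitude of $\delta$. For $\nu<2$ they also match the tail of the regret distribution at every level above the source term.
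\item We show that \eqref{eq:old} needs a coverage condition that is missing from its original statement (Section~\ref{sec:setup}).
\end{itemize}

\paragraph{Technical novelties.}
\begin{itemize}
\item The algorithm keeps a computable bound on the regret of its exploitation rounds. It spends a comparable amount on suboptimal points that reveal the slope of $\delta$.
\item For $\nu<2$, we show that a point at distance about $r$ from the maximizer comes within $\Delta\le r^\nu$ of the maximum with probability $\Delta/r^\nu$, up to logarithms. The lower estimate follows the jumps of the maximizer while the high frequencies of $f$ are gradually resampled.
\end{itemize}

\paragraph{Notations.}
We write $L=\log T$, $|\cdot|$ for the maximum norm and $|\cdot|_2$ for the Euclidean norm. Constants $c,C>0$ may change from line to line. They depend only on the dimension, smoothness parameters, lengthscales and noise levels. All results hold for $T\ge T_0$, where $T_0$ has the same dependence. The notation $\tO$ hides logarithmic factors.

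\section{RELATED WORK}

\paragraph{Without theoretical guarantees.}
Additive Gaussian process (GP) discrepancy models go back at least to \citet{kennedy}. Joint posteriors over tasks or information sources are used for BO by \citet{swersky} and \citet{poloczek}. We use the same posterior and change only the acquisition rule.

\paragraph{With theoretical guarantees.}
The closest work is \citet{lin}, whose model we adopt. In related models, \citet{shilton} and \citet{chen} obtain bounds of the same order as the classical GP-UCB bound. Offline data have also been studied for finitely many arms \citep{cheung} and for linear bandits \citep{chandak}.

Without transfer, the rate is $\sqrt T$ up to logarithms for smooth one-dimensional priors \citep{scarlett} and for Brownian motion \citep{wang}. \citet{iwazaki} proves a high-probability $\tO(\sqrt T)$ bound in any dimension for squared exponential (SE) and sufficiently smooth Mat\'ern kernels. \citet{zheng} proves it in expectation for SE and for $\nu>2$. We know of no earlier bound in the transfer model that is $o(\sqrt T)$ on a continuous domain with a difference of fixed amplitude.

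\paragraph{Borrowed techniques.}
Counting queries inside near-optimal cells follows \citet{scarlett}, \citet{janz}, \citet{iwazaki} and \citet{zheng}. Lemma~\ref{lem:count} is the projection argument of \citet{vakili}. Gap estimates built on the uncertainty of differences appear in \citet{soare} and \citet{kirschner}. \citet{lattimore} show that optimism can neglect informative suboptimal actions, and \citet{rusmevichientong} use curvature to make regret quadratic in the estimation error. Lemma~\ref{lem:growth} is a continuous relative of the winner-gap bounds of \citet{beier}. Moving a maximizer by partial resampling comes from the theory of Gaussian chaos \citep{chatterjee}. Bounding the density of a maximizer by stationarity is in the spirit of \citet{samorodnitsky}. Binary testing inside a GP prior was used by \citet{scarlett}.

\section{PRELIMINARIES}

\subsection{Bayesian Optimization}
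Let $\D=[0,1]^d$. In round $t=1,\dots,T$ the learner chooses $x_t\in\D$ and observes $y_t=f(x_t)+\varepsilon_t$, with independent $\mathcal N(0,\sigma^2)$ noise and $\sigma>0$. With $x_*$ the maximizer of $f$, put
\[
\gap(x)=f(x_*)-f(x),\qquad R_T=\sum_{t=1}^T\gap(x_t).
\]
Probabilities are over the prior, the noise and any randomization of the learner.

\subsection{GP-UCB Algorithm}
GP-UCB queries a maximizer of the posterior mean plus a multiple of the posterior standard deviation. On a finite domain its regret is $\tO(\sqrt{T\gamma_{f,T}})$ with high probability \citep[Theorem~1]{srinivas}. Here $\gamma_{f,T}$ is the maximum of $\frac12\log\det(\mathbf I+\sigma^{-2}\mathbf K)$ over kernel matrices $\mathbf K$ of $T$ points.

\subsection{Problem Setup}\label{sec:setup}
Before the first round, the learner receives $y_j^{(0)}=g(x_j^{(0)})+\varepsilon_j^{(0)}$ for $j=1,\dots,N$, where $N\ge1$. The noise is independent $\mathcal N(0,\sigma_0^2)$ with $\sigma_0>0$. The source design $(x_j^{(0)})$ is fixed and arbitrary.

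\begin{assump}[Additive model]\label{asm}
We have $f=g+\delta$ for independent centered GPs with known kernels $k_g$ and $k_\delta=\tau^2\bar k_\delta$, where $0<\tau\le1$. The kernel $k_g$ is Mat\'ern with smoothness $\nu>0$. The kernel $\bar k_\delta$ is Mat\'ern with smoothness $\nu_\delta\ge\nu$, or SE, in which case $\nu_\delta=\infty$. Both $k_g$ and $\bar k_\delta$ have unit variance.
\end{assump}

Let $\sigma_{g,N}(x)$ be the standard deviation of $g(x)$ given the source data. We measure coverage by
\[
\bar\sigma=\max_{x\in\D}\sigma_{g,N}(x).
\]
A design is \emph{space-filling} if $\bar\sigma\le C(\log 2N)^CN^{-\nu/(2\nu+d)}$. Repeatedly choosing a point of maximal posterior variance gives such a design (Appendix~\ref{app:cor}).

\begin{remark}[Coverage is necessary in \eqref{eq:old}]
Theorem~1 of \citet{lin} is stated for finite domains and arbitrary designs, and in that generality it fails. Take the domain $\{1,2\}$, $k_g=\mathbf I$, $k_\delta=\tau^2\mathbf I$, $T=1$, and all source inputs equal to $1$. Since $f(2)$ is independent of $(x_1,f(1))$, every algorithm has
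\[
\PP(R_1\ge1)\ge\PP(|f(1)|\le1)\,\PP(f(2)\ge2)>0.01 .
\]
Yet the bound claimed at failure probability $0.01$ tends to zero as $N\to\infty$ and $\tau\to0$. The cause is their Lemma~4, which asserts $\bar\sigma^2=\mathcal O(\gamma_{g,N}/N)$ by an argument that requires a maximum-variance design. A valid substitute for \eqref{eq:old} is
\begin{equation}\label{eq:repaired}
R_T=\tO\bigl(T\bar\sigma+\sqrt{T\gamma_{\delta,T}}\bigr)
\end{equation}
for GP-UCB with the exact posterior. Indeed, by subadditivity of $\log\det(\mathbf I+\cdot)$, the information gain of $f$ given the source data is at most $\gamma_{\delta,T}+T\bar\sigma^2/(2\sigma^2)$. We use \eqref{eq:repaired} as the benchmark.
\end{remark}

\section{THE PROBEBO ALGORITHM}

ProbeBO (Algorithm~\ref{alg}) adds one bonus term to GP-UCB. The bonus is governed by a budget $B$ that grows with the regret certified so far.

\begin{algorithm}[ht]
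\caption{ProbeBO}\label{alg}
\textbf{Inputs:} source data; kernels $k_g,k_\delta$; noise variances; horizon $T$.
\begin{algorithmic}[1]
\STATE Set $W_1=1$.
\FOR{$t=1,\dots,T$}
\STATE Let $B$ be the largest power of two not exceeding $W_t$.
\STATE Select $x_t$ by \eqref{eq:acq}. Call the round \emph{quiet} if $\sigma_{t-1}(x_t)<1/B$.
\STATE Set $W_{t+1}=W_t+\hat r_t$ in a quiet round, with $\hat r_t$ from \eqref{eq:cert}, and $W_{t+1}=W_t$ otherwise.
\STATE Observe $y_t$ and update the posterior.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Posterior of the target function.}
Given the source data, $f$ is a GP whose covariance is $k_\delta$ plus the posterior covariance of $g$. Let $\mu_t(x)$ and $\sigma_t(x)$ be its mean and standard deviation after $t$ target observations. Let $\sigma_t(x,y)$ be the posterior standard deviation of $f(x)-f(y)$. Then
\begin{equation}\label{eq:tri}
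|\sigma_t(x)-\sigma_t(y)|\le\sigma_t(x,y)\le\sigma_t(x)+\sigma_t(y).
\end{equation}

\paragraph{Acquisition rule.}
For $\nu<2$ and $B\ge1$, define a radius, a precision and a bonus by
\[
s(B)=\max\{1,B\tau^2\}^{-1/(2\nu_\delta-\nu)},\qquad
\eta=\sqrt{s(B)^\nu/B}+4\bar\sigma,\qquad \lambda=L^4s(B)^\nu,
\]
with $s(B)=1$ for SE. For $\nu\ge2$ put $\lambda=0$ and $\eta=\infty$. The query is
\begin{equation}\label{eq:acq}
x_t\in\arg\max_{x\in\D}\bigl\{\mu_{t-1}(x)+2L\sigma_{t-1}(x)+\lambda\one[\sigma_{t-1}(x)\ge\eta]\bigr\}.
\end{equation}
The objective is upper semicontinuous, so the maximum is attained. Ties are broken measurably.

\paragraph{Regret certificate.}
The budget is driven by the observable quantity
\begin{equation}\label{eq:cert}
\hat r_t=\max_{y\in\D}\bigl\{\mu_{t-1}(y)-\mu_{t-1}(x_t)+L\sigma_{t-1}(y,x_t)\bigr\}\ge0 .
\end{equation}

\section{THEORETICAL ANALYSIS}

\subsection{Regret Analysis}
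For $\nu<2$ and $1\le R\le\sqrt T$, define
\[
b=\min\{\nu_\delta,1\},\qquad
\kappa=\frac{(\nu_\delta-1)_+}{2\nu_\delta-\nu}\quad(\kappa=\tfrac12\text{ for SE}),\qquad
\epsilon(R)=\tau\max\{1,R\tau^2\}^{-\kappa},
\]
and, with $\sup\emptyset=0$,
\begin{equation}\label{eq:pi}
\pi(R)=\sup\Bigl\{\min\{1,\Delta/r^\nu\}:\ 0<r\le1,\ \ R/T\le\Delta\le\min\{1/R,\ \epsilon(R)r^b\}\Bigr\}.
\end{equation}
To interpret this, consider a rival to $x_*$ at distance $r$ with gap $\Delta$. Such a rival exists with probability about $\Delta/r^\nu$. Ignoring it costs $T\Delta$, and resolving it by direct comparison costs $1/\Delta$. Spending regret $R$ on learning $\delta$ leaves an uncertainty $\epsilon(R)r^b$ about the gap. Thus $\pi(R)$ is the chance of a rival that none of these options handles at cost below $R$.

\begin{theorem}[Cumulative regret bound of ProbeBO]\label{thm:upper}
Under Assumption~\ref{asm}, for every source design, ProbeBO satisfies $R_T\le L^C\sqrt T$ with probability at least $1-T^{-3}$. Moreover:
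\begin{itemize}
\item[(a)] If $\nu<2$, then for every $R\in[1,\sqrt T]$,
\[
\PP\bigl(R_T>L^C(R+T\bar\sigma)\bigr)\le L^C\pi(R)+T^{-3}.
\]
\item[(b)] If $\nu\ge2$, then for every $\rho\in(0,1)$, with probability at least $1-\rho-T^{-3}$,
\[
R_T\le L^C\bigl(1+T(\tau^2+\bar\sigma^{2-2/\nu})/\rho\bigr).
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The algorithm does not depend on $R$ or $\rho$. For a space-filling design, the contribution of the source is, up to logarithms,
\begin{equation}\label{eq:SN}
S_N=\min\Bigl\{\sqrt T,\ TN^{-\max\{\nu,\,2\nu-2\}/(2\nu+d)}\Bigr\}.
\end{equation}
The next theorem, proved in Appendix~\ref{app:lower}, shows that every term is needed.

\begin{theorem}[Lower bounds]\label{thm:lower}
Under Assumption~\ref{asm}, the following hold for every source design and every algorithm.
\begin{itemize}
\item[(a)] If $S_N\ge1$, then $\PP(R_T\ge L^{-C}S_N)\ge L^{-C}$.
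\item[(b)] If $\nu<2$, then $\PP(R_T\ge L^{-C}R)\ge L^{-C}\pi(R)$ for every $R\in[1,\sqrt T]$.
\item[(c)] If $\nu\ge2$ and $T\tau^2\ge1$, then $\PP(R_T\ge L^{-C}\min\{\sqrt T,T\tau^2\})\ge L^{-C}$.
\end{itemize}
\end{theorem}

\begin{corollary}[Optimal expected regret]\label{cor:bayes}
Let $V=\sup_{1\le R\le\sqrt T}R\,\pi(R)$ if $\nu<2$, and $V=\min\{\sqrt T,T\tau^2\}$ if $\nu\ge2$. With a space-filling design, ProbeBO has $\E R_T\le L^C(1+S_N+V)$. For every design and every algorithm, $1+\E R_T\ge L^{-C}(1+S_N+V)$.
\end{corollary}

\begin{remark}
Repeating one query gives $\gamma_{\delta,T}\ge\frac12\log(1+T\tau^2/\sigma^2)$, so the second term of \eqref{eq:repaired} is at least $c\min\{\sqrt T,T\tau\}$. Since $\pi(R)=0$ for $R>T\tau$, Theorem~\ref{thm:upper} at fixed confidence is never worse than \eqref{eq:repaired}, up to logarithmic factors and an additive polylogarithm. For $\nu\ge2$ it replaces $T\tau$ by $T\tau^2$ and $T\bar\sigma$ by $T\bar\sigma^{2-2/\nu}$. The gain for $\nu<2$ is computed next.
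\end{remark}

\subsection{Explicit Rates}

\begin{corollary}\label{cor:rates}
Let $\tau=1$ and $\nu<\min\{2,\nu_\delta\}$. Put
\[
\alpha=\begin{cases}0,&\nu\le1,\\[2pt] \dfrac{\nu-1}{\nu-1+\kappa\nu},&\nu>1,\end{cases}
\qquad\quad \bar\alpha=\max\Bigl\{\alpha,\ \frac{\nu(1-\kappa)}{2b}\Bigr\}.
\]
Then $\bar\alpha<1/2$, and the following hold for a space-filling design.
\begin{itemize}
\item[(a)] For $\rho\in[1/T,1)$, ProbeBO has $R_T\le(L/\rho)^C(S_N+T^\alpha)$ with probability at least $1-\rho$. Every algorithm has $R_T\ge L^{-C}(S_N+T^\alpha)$ with probability at least $L^{-C}$.
\item[(b)] The optimal expected regret is $S_N+T^{\bar\alpha}$ up to a factor $L^C$, and ProbeBO attains it.
\end{itemize}
If instead $\nu\ge2$ or $\nu_\delta=\nu$, then (a) and (b) hold with $\alpha=\bar\alpha=1/2$.
\end{corollary}

The lower bound in (a) rules out a smaller exponent in any high-probability bound whose dependence on $1/\rho$ is at most polynomial. For an SE difference, $\kappa=1/2$ and $b=1$, which gives Table~\ref{tab}. For example, with enough source data, a Mat\'ern-$3/2$ source gives regret $T^{2/5}$. A Mat\'ern-$1/2$ source gives polylogarithmic regret at fixed confidence and $T^{1/8}$ in expectation. These exponents do not depend on $d$.

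\subsection{Theory-Driven Guidelines for Practice}
First, $N\gg T$ is not enough. For $\nu<2$, improving on $\sqrt T$ requires $N$ beyond $T^{1+d/(2\nu)}$, up to logarithms. Second, for a smooth source ($\nu\ge2$), the rate improves only if $\tau$ is below $T^{-1/4}$, however smooth the difference is. Third, for $\nu<4/3$ and an SE difference, the expected regret is dominated by rare near-ties, so a typical run does much better than the average.

\section{CONCLUSION}
We have found the optimal regret of BO with knowledge transfer, up to logarithms, for Mat\'ern sources and differences that are at least as smooth. A rough source with a smoother difference permits a polynomial acceleration over every algorithm that lacks source data. The results assume a cubic domain, known kernels and a known horizon, and they make no claim about arbitrary kernels. The logarithmic factors are large and we report no experiments. Adaptively collected source data and unknown smoothness remain open.

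\appendix

\section{Proof for Theorem~\ref{thm:upper}}\label{app:upper}

Put $a=\min\{\nu,2\}$. For a random variable $\xi$ write $\|\xi\|=(\E\xi^2)^{1/2}$, and write $\|\cdot\|_k$ for the norm of the reproducing kernel Hilbert space (RKHS) of $k$. A quantity is \emph{negligible}, written $\negl$, if it is at most $e^{-cL^2}$. A sum of polynomially many such quantities is negligible. The letter $K$ denotes an arbitrary fixed exponent. The threshold $T_0$ and multiplicative constants may depend on $K$, but exponents of $L$ do not. \emph{Cells} are the cubes of a regular partition of $\D$. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$.

\subsection{Auxiliary Lemmas}

We first recall standard facts. A Mat\'ern kernel $k$ of smoothness $\beta$ has spectral density comparable to $(1+|\omega|_2^2)^{-\beta-d/2}$. Its RKHS on $\mathbb R^d$ is the Sobolev space of order $\beta+d/2$, and restriction to $\D$ does not increase norms. Hence, for a fixed Schwartz function $\phi$,
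\begin{equation}\label{eq:bump}
\|\phi((\cdot-z)/s)\|_k\le Cs^{-\beta},\qquad 0<s\le1 .
\end{equation}
The corresponding process $X$ has continuous paths, which are $C^1$ if $\beta>1$. With $h=|x-y|\le1$,
\begin{equation}\label{eq:incr}
\|X(x)-X(y)\|\le Ch^{\min\{\beta,1\}}\sqrt{\log(e/h)},
\end{equation}
and the logarithm can be dropped unless $\beta=1$. This uses only the upper bound on the spectral density. It therefore holds for SE, and for $\partial_iX$ with $\beta-1$ in place of $\beta$. Under Assumption~\ref{asm}, the spectral density of $f$ is comparable to that of $g$, uniformly in $\tau$. So these facts apply to $f$ and its kernel $k_f$ with $\beta=\nu$.

A continuous GP on a compact set whose increments all have positive variance has an almost surely unique maximizer \citep[Lemma~2.6]{kim}. This applies to $f$.

\begin{lemma}\label{lem:gauss}
(a) Let $X$ be a centered continuous GP on a cube of fixed dimension and side at most $1$, with $\|X(x)-X(y)\|\le C|x-y|^c$. Outside a negligible event, $|X(x)|\le L\|X(x)\|+T^{-K}$ for all $x$.

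(b) Let $Z$ be a centered Gaussian element and let $v$ have Cameron--Martin norm at most $u$. For measurable $F$ with values in $[0,1]$,
\[
\E F(Z-v)\ge e^{-Lu-u^2/2}\,\E F(Z)-e^{-L^2/2}.
\]
\end{lemma}
\begin{proof}
(a) Take a grid of mesh $T^{-K'}$ with $K'$ a large constant. A union bound gives $|X|\le L\|X\|$ on the grid outside a negligible event. By Dudley's entropy bound and Gaussian concentration, outside a negligible event $X$ oscillates by at most $T^{-K}/2$ on every cell. The function $L\|X\|$ does so too.

(b) By the Cameron--Martin theorem, the law of $Z-v$ has density $\exp(-u_0\xi-u_0^2/2)$ with respect to that of $Z$, where $u_0\le u$ and $\xi$ is standard normal. Restrict to $\{\xi\le L\}$.
\end{proof}

We also apply part (a) to processes of the form $(x,y)\mapsto X(x)-X(y)$.

\begin{lemma}[Local approximation]\label{lem:approx}
Let $(X,A,\beta)$ be $(f,1,\nu)$, $(g,1,\nu)$ or $(\delta,\tau,\nu_\delta)$ with $\beta<\infty$, and let $0<s\le1$.
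\begin{itemize}
\item[(a)] As $x$ ranges over a cube of side $s$, the variables $X(x)$ lie within $\|\cdot\|$-distance $u$ of a subspace of dimension at most $C(1+s(A/u)^{1/\beta})^d$.
\item[(b)] Let $\beta>1$ and $u\ge As^\beta$. Let $J\subseteq\D$ be a box whose $i$th side has length between $s_i>0$ and $2s$. If $\mathsf P$ is an orthogonal projection and $\|\mathsf PX(x)\|\le u$ on $J$, then $\|\partial_i\mathsf PX(x)\|\le CL^2u/s_i$ on $J$.
\end{itemize}
For an SE difference and any $u\ge T^{-2}$, (a) holds with dimension $CL^d$, and (b) holds without the condition $u\ge As^\beta$.
\end{lemma}
\begin{proof}
Split $X=X^{\rm lo}+X^{\rm hi}$ at frequency $|\omega|_2=1/s$. By integrating the spectral density, derivatives of order $j$ have norm at most $CAs^{\beta-j}$. This holds for $X^{\rm hi}$ when $j<\beta$ and for $X^{\rm lo}$ when $j>\beta$. Let $\Pi$ be the Taylor polynomial of $X^{\rm lo}$ of degree $m=\lfloor\beta\rfloor$ at a point of a box with sides at most $2s$. On that box,
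\[
\|X-\Pi\|\le CAs^\beta,\qquad\text{and}\qquad\|\partial_i(X-\Pi)\|\le CAs^{\beta-1}\ \text{ if }\beta>1 .
\]
For SE, derivatives of order $j$ have norm at most $C^j\sqrt{j!}$. The Taylor polynomial of $X$ of degree $m=\lceil L\rceil$ then has both errors at most $C^m/\sqrt{m!}\le T^{-2}$ on $\D$.

For (a), subdivide the cube until the error is at most $u$, and take the span of all polynomial coefficients. For (b), we have $\|\mathsf P\Pi\|\le Cu$ on $J$. Markov's inequality states that a real polynomial of degree $m$ bounded by $M$ on an interval of length $h$ has derivative at most $2m^2M/h$ there. Apply it along coordinate $i$ to the inner product of $\mathsf P\Pi$ with an arbitrary unit vector, and add the derivative of the remainder.
\end{proof}

\begin{lemma}[Counting uncertain queries]\label{lem:count}
Let a GP $X$ with variance at most $2$ be observed at $n$ points with noise variance $\sigma^2$. Suppose each point has posterior standard deviation at least $u$ given the earlier ones. If the $n$ values of $X$ lie within distance $u/2$ of a subspace of dimension $k$, then $n\le Cku^{-2}\log(1+n)$.
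\end{lemma}
\begin{proof}
Orthogonal projection splits the kernel matrix as $\mathbf K_1+\mathbf K_2$. Both parts are positive semidefinite, $\mathbf K_1$ has rank at most $k$, and $\operatorname{tr}\mathbf K_2\le nu^2/4$. The chain rule for determinants, subadditivity and concavity give
\[
n\log\Bigl(1+\frac{u^2}{\sigma^2}\Bigr)\le\log\det\Bigl(\mathbf I+\frac{\mathbf K_1+\mathbf K_2}{\sigma^2}\Bigr)
\le k\log\Bigl(1+\frac{2n}{\sigma^2}\Bigr)+n\log\Bigl(1+\frac{u^2}{4\sigma^2}\Bigr).
\]
Since $u^2\le2$, the two logarithms multiplying $n$ differ by at least $cu^2$.
\end{proof}

Posterior variances depend only on the realized query points, and they increase when observations are dropped. Lemma~\ref{lem:count} therefore applies to any subsequence of adaptively chosen queries.

\begin{lemma}[Near-optimal points]\label{lem:shape}
Outside a negligible event, both of the following hold.
\begin{itemize}
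\item[(a)] Put $q_i=|\partial_if(x_*)|$ if $\nu>1$ and $q_i=0$ otherwise. For all $x\in\D$,
\[
\Bigl|\gap(x)-\sum_iq_i|x_i-x_{*,i}|\Bigr|\le L^2|x-x_*|^a+T^{-K}.
\]
If $x_*$ is interior, all $q_i$ vanish.
\item[(b)] For every $\Delta\ge1/T$, the set $\{\gap\le\Delta\}$ is covered by $L^C$ cubes of side $\Delta^{1/\nu}$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) For $\nu\le1$, apply Lemma~\ref{lem:gauss}(a) and \eqref{eq:incr} to the increments of $f$. For $\nu>1$, apply them to the increments of $\nabla f$ and integrate from $x_*$ to $x$. Optimality on the cube gives $\partial_if(x_*)(x_i-x_{*,i})=-q_i|x_i-x_{*,i}|$.

(b) It suffices to treat dyadic $\Delta\in[1/T,1/L]$, since for larger $\Delta$ we can cover all of $\D$. Take cells $Q$ with centers $z_Q$ and side $r\asymp(L\Delta)^{1/\nu}$. Split them into $2^d$ classes so that, within a class, the functions $\phi_Q=\chi((\cdot-z_Q)/r)$ have disjoint supports. Fix a class.

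For integer $j$, the Sobolev norm of order $j$ of $\sum_Qw_Q\phi_Q$ is at most $Cr^{d/2-j}|w|_2$. Interpolation gives $\|\sum_Qw_Q\phi_Q\|_{k_f}\le Cr^{-\nu}|w|_2$. Thus $k_f-c^2r^{2\nu}\sum_Q\phi_Q\otimes\phi_Q$ is positive semidefinite, and in law
\[
f=f'+cr^\nu\sum_Q\xi_Q\phi_Q,
\]
where the $\xi_Q$ are standard normal and independent of each other and of $f'$. Given $f'$, the variables $Y_Q=\sup_Qf=\sup_Qf'+cr^\nu\xi_Q$ are independent Gaussians with standard deviation at least $cL\Delta$.

If the class has at most $L^2$ cells, keep them all. Otherwise condition on $f'$ and choose $y$ with $\sum_Q\PP(Y_Q\ge y)=L^2$. Then $\max f\ge y$ except with probability $e^{-L^2}$. The standard normal hazard rate is at most $L+1$ on $(-\infty,L]$, so
\[
\PP(Y_Q\ge y-\Delta)\le C\,\PP(Y_Q\ge y)+e^{-L^2/4}.
\]
By a Chernoff bound, outside a negligible event at most $CL^2$ cells have $Y_Q\ge y-\Delta$. These include all cells of the class that meet $\{\gap\le\Delta\}$. Each cell is covered by $CL^{d/\nu}$ cubes of side $\Delta^{1/\nu}$.
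\end{proof}

Define the growth constant
\[
G_r=\inf\{\gap(x)/|x-x_*|^a:\ x\in\D,\ |x-x_*|\ge r\},\qquad\inf\emptyset=\infty .
\]

\begin{lemma}[Growth]\label{lem:growth}
Let $T^{-K}\le r\le1$ and $u>0$. Then $\PP(G_r<u)\le L^3u+\negl$. If $\nu<2$ and the event $A$ is determined by $x_*$ and the restriction of $\gap$ to $\{|x-x_*|\le r/8\}$, then
\[
\PP(A\cap\{G_r\ge u\})\ge(1-L^3u)\,\PP(A)-\negl .
\]
\end{lemma}
\begin{proof}
We may assume $u\le L^{-3}$. First let $\nu<2$, and regard events as sets of functions with a unique maximizer. Take cells $Q$ of side between $r/16$ and $r/8$. Put $A_Q=A\cap\{x_*\in Q\}$, $h_j=2^{j-1}r$, and
\[
v_Q=16u\sum_{j\ge0:\ h_j\le1}h_j^\nu\,\chi((\cdot-z_Q)/h_j).
\]
By \eqref{eq:bump}, $\|v_Q\|_{k_f}\le CLu$. The function $v_Q$ is constant and maximal within distance $r/4$ of $z_Q$. Adding it to a function in $A_Q$ therefore preserves the maximizer and the gaps within distance $r/8$ of it.

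If $h=|x-x_*|\ge r$, some $h_j$ lies in $(h/4,h/2]$, and the $j$th term vanishes at $x$. Hence $v_Q(x_*)-v_Q(x)\ge16u(h/4)^\nu\ge uh^\nu$. So $f-v_Q\in A_Q$ implies $f\in A_Q\cap\{G_r\ge u\}$. By Lemma~\ref{lem:gauss}(b), the latter event has probability at least $(1-L^3u)\PP(A_Q)-e^{-L^2/2}$. Summing over $Q$ proves the second claim. Taking $A$ to be the sure event proves the first.

Now let $\nu\ge2$ and fix a coordinate $i$. The function $x\mapsto x_i$ on $\D$ has bounded RKHS norm, so in law $f(x)=f'(x)+\xi x_i$ with $\xi\sim\mathcal N(0,c^2)$ independent of $f'$. Given $f'$, the function $\psi(\xi)=\max_x(f'(x)+\xi x_i)$ is convex. Its right derivative $\psi'$ takes values in $[0,1]$, and $x_{*,i}$ is a subgradient at $\xi$.

Suppose some $x$ has $\gap(x)\le\Delta$ and $|x_i-x_{*,i}|\ge h$. Then $\psi(\xi\pm t)\ge\psi(\xi)-\Delta\pm tx_i$. With $t=2\Delta/h$, convexity gives $\psi'(\xi+t)-\psi'(\xi-t)\ge h/2$. The integral of the left side over $\xi\in\mathbb R$ is at most $2t$. So the set of such $\xi$ has Lebesgue measure at most $8\Delta/h^2$, and probability at most $C\Delta/h^2$. Take $\Delta=4uh^2$ and a union bound over $i$ and over $h=2^jr\le1$. This gives $\PP(G_r<u)\le CLu$.
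\end{proof}

\subsection{Main Proof}

Let $\zeta=T^{-2}$. Given the history, $f-\mu_{t-1}$ is a centered GP whose increments have no larger variance than those of $f$. By Lemma~\ref{lem:gauss}(a), outside a negligible event, for all $t\le T$ and $x,y\in\D$,
\begin{equation}\label{eq:conf}
\begin{aligned}
|(f-\mu_{t-1})(x)|&\le L\sigma_{t-1}(x)+\zeta,\\
|(f-\mu_{t-1})(x)-(f-\mu_{t-1})(y)|&\le L\sigma_{t-1}(x,y)+\zeta .
\end{aligned}
\end{equation}
We work on this event and on that of Lemma~\ref{lem:shape} with $K=2$. Write $u_t=\sigma_{t-1}(x_t)$ and $U=\mu_{t-1}+2L\sigma_{t-1}$, so that
\begin{equation}\label{eq:U}
f+L\sigma_{t-1}-\zeta\le U\le f+3L\sigma_{t-1}+\zeta .
\end{equation}
For $\nu<2$ we use the formula for $\epsilon(B)$ for all $B\ge1$. With $s=s(B)$, the definitions give
\begin{equation}\label{eq:par}
\frac1B\le\sqrt{\frac{s^\nu}B}\le s^\nu,\qquad
\tau s^{\nu_\delta}\le\sqrt{\frac{s^\nu}B}\ \ (\nu_\delta<\infty),\qquad
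B\epsilon(B)^2s^{2-\nu}=\min\{1,B\tau^2\}\ \ (\nu_\delta>1).
\end{equation}

\paragraph{Step 1. The budget is at most $4L\sqrt T$.}
In a quiet round $u_t<1/B\le\eta$, so $x_t$ receives no bonus and
\begin{equation}\label{eq:quiet}
U(x)+\lambda\one[\sigma_{t-1}(x)\ge\eta]\le U(x_t)\quad\text{for all }x .
\end{equation}
Let $x_t'$ attain the maximum in \eqref{eq:cert}. From $U(x_t')\le U(x_t)$ and \eqref{eq:tri},
\begin{equation}\label{eq:rhat}
0\le\hat r_t\le3Lu_t-L\sigma_{t-1}(x_t').
\end{equation}
Thus $\hat r_t\le3L/B$. As $W_t<2B$, we get $W_{t+1}^2\le W_t^2+12L+9L^2$, and hence $W_{T+1}\le4L\sqrt T$.

\paragraph{Step 2. The regret is at most $L^CW_{T+1}$.}
By \eqref{eq:conf}, $\gap(x_t)\le\hat r_t+\zeta$. So the quiet rounds contribute at most $W_{T+1}$.

Fix $B$ and consider the other rounds with this budget. They have $u_t\ge1/B$, and \eqref{eq:acq} and \eqref{eq:U} give $\gap(x_t)\le4Lu_t+\lambda\one[u_t\ge\eta]$. Each is therefore of one of two types.

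\emph{Type 1: $\gap(x_t)\le8Lu_t$.} Group these rounds by $u_t\in[u,2u)$, with $u\ge1/B$ dyadic. By Lemma~\ref{lem:shape}(b), the queries of a group lie in $L^C$ cubes of side $\min\{1,u^{1/\nu}\}$. By Lemmas~\ref{lem:approx}(a) and~\ref{lem:count} applied to $f$, each cube receives at most $CL/u^2$ of them. The group costs at most $L^C/u$, and all groups together cost at most $L^CB$.

\emph{Type 2: $u_t\ge\eta$ and $\gap(x_t)\le2\lambda$.} This occurs only for $\nu<2$. The queries lie in $L^C$ cubes of side $s=s(B)$. On each cube, Lemma~\ref{lem:approx}(a) and \eqref{eq:par} place $\delta$ within $\eta/4$ of a subspace of dimension $CL^d$. The error in $g$ given the source data has norm at most $\bar\sigma\le\eta/4$. Lemma~\ref{lem:count}, applied to $f$ given the source data, bounds the number of these rounds by $L^C/\eta^2$. They cost at most $L^Cs^\nu/\eta^2\le L^CB$.

Summing over the powers of two $B\le W_{T+1}$ gives $R_T\le L^CW_{T+1}$. With Step~1, this proves the first assertion of the theorem.

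\paragraph{Step 3. Uncertainty in quiet rounds.}
Let $\nu<2$ and let round $t$ be quiet. Choose $z\in\{x_t,x_t'\}$ to maximize $\sigma_{t-1}(x_*,z)$. Call the maximum $H$, and put $r=|z-x_*|$.

By \eqref{eq:rhat}, $\sigma_{t-1}(x_t')\le3u_t$. By \eqref{eq:U} and \eqref{eq:quiet}, $\sigma_{t-1}(x_*)\le3u_t+2\zeta\le4/B$. Hence
\begin{equation}\label{eq:H}
H\le7/B .
\end{equation}
Since $x_t$ maximizes $U$, \eqref{eq:tri} gives $\mu_{t-1}(x_*)-\mu_{t-1}(x_t)\le2L\sigma_{t-1}(x_*,x_t)$. With \eqref{eq:conf},
\begin{equation}\label{eq:pair}
\gap(x_t)\le3L\sigma_{t-1}(x_*,x_t)+\zeta .
\end{equation}
Also $\hat r_t\le f(x_t')-f(x_t)+2L\sigma_{t-1}(x_t,x_t')+\zeta$ and $\sigma_{t-1}(x_t,x_t')\le2H$. Together these give $\hat r_t+\gap(x_t')\le7LH+2\zeta$, and so
\begin{equation}\label{eq:both}
\max\{\hat r_t,\gap(z)\}\le7LH+2\zeta .
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
H\ge L(\bar\sigma+1/T)\quad\Longrightarrow\quad H\le L^3\epsilon(B)r^b .
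\end{equation}

Treat the realized points, including $x_*$ and $z$, as fixed. Let $\mathsf P$ project onto the orthogonal complement of all source observations and the first $t-1$ target observations. Then $\|\mathsf Pf(x)\|=\sigma_{t-1}(x)$ and $\|\mathsf Pg(x)\|\le\bar\sigma$. Under the hypothesis of \eqref{eq:claim},
\begin{equation}\label{eq:Hdelta}
H\le2\|\mathsf P\delta(z)-\mathsf P\delta(x_*)\| .
\end{equation}
If $\nu_\delta\le1$ or $B\tau^2\le1$, then $\epsilon(B)=\tau$. In this case \eqref{eq:incr} bounds the right side by $C\sqrt L\,\tau r^b+\zeta$, and the claim follows.

Otherwise, write $s=s(B)$. The hypothesis and \eqref{eq:H} give $\bar\sigma\le1/B$. So by \eqref{eq:par},
\[
H\le7\eta,\qquad\eta\le5\sqrt{s^\nu/B}=5\epsilon(B)s,\qquad\eta/\lambda\le5L^{-4}.
\]
These prove the claim when $r\ge s$. For $r<s$, set
\[
s_i=\min\{s,\lambda/(4dq_i)\},\qquad J=\{x\in\D:|x_i-x_{*,i}|\le s_i\text{ for all }i\},
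\]
with $s_i=s$ when $q_i=0$. By Lemma~\ref{lem:shape}(a), $\gap\le\lambda/4+L^2s^\nu+\zeta<\lambda/2$ on $J$. By \eqref{eq:U} and \eqref{eq:quiet}, every $x$ with $\sigma_{t-1}(x)\ge\eta$ has $\gap(x)\ge\lambda-3L/B-2\zeta>\lambda/2$. Thus $\sigma_{t-1}<\eta$ on $J$, and so $\|\mathsf P\delta\|\le2\eta$ on $J$.

If $z\in J$, Lemma~\ref{lem:approx}(b) and \eqref{eq:Hdelta} give
\[
H\le CL^2\eta\sum_i|z_i-x_{*,i}|/s_i .
\]
This also holds for $z\notin J$, because then the sum exceeds $1$ and $H\le7\eta$. For $\nu\le1$ the sum is at most $dr/s$. For $\nu>1$, Lemma~\ref{lem:shape}(a) and \eqref{eq:both} bound it by
\[
\frac{dr}s+\frac{4d}\lambda\bigl(\gap(z)+L^2r^\nu+\zeta\bigr)\le\frac{Cr}s+\frac{CLH}\lambda .
\]
In both cases $H\le CL^2\epsilon(B)r+CH/L$, which proves \eqref{eq:claim}.

\paragraph{Step 4. Proof of (a).}
We may assume $\pi(R)<1$. Suppose some quiet round has $B\ge R$ and $H>L^3(\bar\sigma+R/T)$. By \eqref{eq:H}, \eqref{eq:claim} and monotonicity of $\epsilon$, the number $\Delta=H/L^3$ satisfies
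\[
R/T\le\Delta\le\min\{1/R,\ \epsilon(R)r^b\}.
\]
Hence $r\ge T^{-1/b}$ and $0<\Delta/r^\nu\le\pi(R)$. By \eqref{eq:both},
\[
G_{T^{-1/b}}\le\gap(z)/r^\nu<9L^4\pi(R).
\]
By Lemma~\ref{lem:growth}, this has probability at most $9L^7\pi(R)+\negl$.

If there is no such round, \eqref{eq:both} gives $\hat r_t\le8L^4(\bar\sigma+R/T)$ in every quiet round with $B\ge R$. A round with $B<R$ ends with $W_{t+1}\le2R+3L$. Therefore
\[
W_{T+1}\le2R+3L+8L^4(T\bar\sigma+R),
\]
and Step~2 proves (a).

\paragraph{Step 5. Proof of (b).}
Here $\lambda=0$, so \eqref{eq:pair} holds in every round. Apply Lemma~\ref{lem:approx}(b) to $g$ on cubes of side $s=\bar\sigma^{1/\nu}$ with $u=\bar\sigma$, and apply \eqref{eq:incr} to $\delta$. This gives
\[
\sigma_{t-1}(x,y)\le CL^2M|x-y|,\qquad M=\tau+\bar\sigma^{1-1/\nu}.
\]
Rounds with $|x_t-x_*|\le1/T$ or $\gap(x_t)\le2\zeta$ cost at most $L^C$ in total. In every other round,
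\[
G_{1/T}|x_t-x_*|^2\le\gap(x_t)\le L^4M|x_t-x_*|,
\]
so $\gap(x_t)\le L^8M^2/G_{1/T}$. By Lemma~\ref{lem:growth}, $G_{1/T}\ge\rho/L^3$ with probability at least $1-\rho-\negl$. This proves (b). \qed

\section{Additional Proofs}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Let $\D_0=[\frac18,\frac78]^d$ and $\D_1=[\frac14,\frac34]^d$. The support of a centered Gaussian measure contains its RKHS. So with positive probability $g$ is uniformly within $1/5$ of a smooth bump of height $1$ supported in $\D_1$. Independently, $\sup|\delta|\le1/5$ with probability bounded below uniformly in $\tau\le1$. Hence
\begin{equation}\label{eq:interior}
\PP(x_*\in\D_1)\ge c .
\end{equation}
We first show that near-ties are as frequent as Lemma~\ref{lem:growth} allows.

\begin{lemma}[Near-ties]\label{lem:ties}
Let $\nu<2$. There is $C_0\ge3$, depending only on $\nu$, such that for all $r,p\in[T^{-K},1]$ the following has probability at least $pL^{-C_0}$: we have $x_*\in\D_0$, and some $y\in\D$ satisfies
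\[
rL^{-C_0}\le|y-x_*|\le r/L,\qquad\gap(y)\le p\,r^{\nu-1}|y-x_*| .
\]
\end{lemma}
\begin{proof}
For a constant $C_1=C_1(\nu)$ chosen below, set
\[
\ell=rL^{-C_1-1},\qquad\ell_1=\ell L^{-2/(2-\nu)},\qquad\ell_2=\ell_1L^{-3/\nu},\qquad m=\lceil L^{2C_1+3}/p\rceil .
\]
All of these lie between two fixed powers of $T$. We can therefore make the additive errors in Lemmas~\ref{lem:gauss}(a) and~\ref{lem:shape}(a) small enough to be absorbed in the constants below.

Split $f=f^{\rm lo}+w$ into independent parts at frequency $|\omega|_2=1/\ell$. Let $w'$ be an independent copy of $w$, and put
\[
f_k=f^{\rm lo}+\cos\Bigl(\frac{k\pi}{2m}\Bigr)w+\sin\Bigl(\frac{k\pi}{2m}\Bigr)w',\qquad k=0,\dots,m .
\]
Each $f_k$ has the law of $f=f_0$. By rotation invariance, the pairs $(f_k,f_{k+1})$ all have the same law. Let $z_k$ maximize $f_k$ on $\D$, and let $Z=|z_1-z_0|$.

\emph{The maximizer moves.} Write $\Lambda X(x)=X(x+\ell_1e_1)+X(x-\ell_1e_1)-2X(x)$. Second derivatives of $f^{\rm lo}$ have norm at most $C\ell^{\nu-2}$. So outside a negligible event,
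\[
|\Lambda f^{\rm lo}|\le CL\ell^{\nu-2}\ell_1^2=C\ell_1^\nu/L\quad\text{on }\D .
\]
With $S$ the spectral density of $f$, the frequencies of order $1/\ell_1$ give
\[
\|\Lambda w'(x)\|^2=\int_{|\omega|_2>1/\ell}16\sin^4(\omega_1\ell_1/2)\,S(\omega)\,d\omega\ge c\ell_1^{2\nu}.
\]
Since $w'$ is independent of $z_0$, \eqref{eq:interior} shows that with probability at least $c$ we have $z_0\in\D_1$ and $\Lambda w'(z_0)\ge\ell_1^\nu$. Outside a negligible event, it then follows that $\Lambda f_m(z_0)\ge\ell_1^\nu/2$, and so $f_m(z_m)-f_m(z_0)\ge\ell_1^\nu/4$. If also $|z_m-z_0|\le\ell_2$, then $z_m$ is interior, and Lemma~\ref{lem:shape}(a) bounds this difference by $CL^2\ell_2^\nu=C\ell_1^\nu/L$, a contradiction. Thus
\[
\PP(z_0\in\D_1,\ |z_m-z_0|>\ell_2)\ge c .
\]
On this event, follow the sequence until it first leaves the $\ell_2$-ball around $z_0$. This shows $\sum_k\min\{|z_{k+1}-z_k|,\ell_2\}\one[z_k\in\D_0]\ge\ell_2$. Taking expectations,
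\begin{equation}\label{eq:move}
\E\bigl[\min\{Z,\ell_2\}\one[z_0\in\D_0]\bigr]\ge c\ell_2/m .
\end{equation}

\emph{It moves by jumps of length about $\ell$.} The process $f_1-f_0$ has the law of $2\sin(\pi/4m)\,w$. The inequality $|e^{it}-1|\le2|t|^{\nu/2}$ gives $\|w(x)-w(y)\|\le C(\ell|x-y|)^{\nu/2}$. Let $h_{\min}=\ell_2/(mL)$. Outside a negligible event, $Z\ge h_{\min}$ implies
\begin{equation}\label{eq:jump}
\gap(z_1)\le(f_1-f_0)(z_1)-(f_1-f_0)(z_0)\le CL(\ell Z)^{\nu/2}/m .
\end{equation}
If $Z\ge h\ge h_{\min}$, this forces $G_h\le CL(\ell/h)^{\nu/2}/m$. So Lemma~\ref{lem:growth} gives
\[
\PP(Z\ge h)\le L^5(\ell/h)^{\nu/2}/m,\qquad h_{\min}\le h\le1 .
\]
Put $h_\pm=\ell L^{\pm C_1}$. Since $\nu<2$, the tail bound is integrable at zero, and
\[
\E[Z\one[Z<h_-]]\le h_{\min}+\frac{CL^{5-C_1(1-\nu/2)}\ell}m,\qquad
\ell_2\,\PP(Z>h_+)\le\frac{L^{5-C_1\nu/2}\ell_2}m .
\]
Choose $C_1$ so large that both are $\mathcal O(\ell_2/(mL))$ and $h_-\ge h_{\min}$. Then \eqref{eq:move} gives
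\[
\PP(z_0\in\D_0,\ h_-\le Z\le h_+)\ge c/m .
\]
Here $h_-=rL^{-2C_1-1}$ and $h_+=r/L$. On this event, \eqref{eq:jump} gives $\gap(z_1)\le CLr^\nu/m\le pr^{\nu-1}Z$. Take $y=z_1$ and $C_0=2C_1+4$.
\end{proof}

The next proposition turns a near-tie into regret.

\begin{proposition}\label{prop:test}
Let $R\ge1$, $0<r\le s\le1$ and $R/T\le\Delta\le\min\{1/R,r^a\}$, with $\Delta=r^2$ if $\nu\ge2$. Put $\theta=\Delta/r$. Assume $R\theta^2s^{2-a}\le1$ and one of the following:
\begin{itemize}
\item[(D)] $\theta\le\tau s^{\nu_\delta-1}$, which for SE means $s=1$ and $\theta\le\tau$;
\item[(S)] $\Delta=r^a$, $\theta\le s^{\nu-1}$ and $Ns^{2\nu+d}\le1$.
\end{itemize}
Then every algorithm satisfies $\PP(R_T\ge L^{-C}R)\ge L^{-C}\Delta/r^a$.
\end{proposition}
\begin{proof}
Let $p=\Delta/r^a$ and $\iota=L^{-C_0-6}$, where $C_0=3$ if $\nu\ge2$. Note that $p\ge1/T$ and $r\ge T^{-1/a}$.

\emph{Step 1. A favorable event.} Let $A$ be the event that $x_*\in\D_0$, $G_r\ge L^{-4}$, and some $y\in\D$ satisfies
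\[
\iota rL^{-C_0}\le|y-x_*|\le r/L,\qquad\gap(y)\le\iota\theta|y-x_*| .
\]
We claim that $\PP(A)\ge\iota pL^{-C_0}/2$. For $\nu<2$, apply Lemma~\ref{lem:ties} with $\iota p$ in place of $p$, and then the second part of Lemma~\ref{lem:growth}. For $\nu\ge2$ we have $\theta=r$, and we take $y=x_*+\iota rL^{-3}e_1$. Then \eqref{eq:interior} and Lemmas~\ref{lem:shape}(a) and~\ref{lem:growth} give $\PP(A)\ge c$.

Take cells $Q$ of side between $r/(2L)$ and $r/L$. Let $A_{Q,i}$ be the part of $A$ on which $x_*\in Q$ and $y$ can be chosen with $|y-x_*|=|y_i-x_{*,i}|$. With $z$ the center of $Q$ and $\ell_\delta$ the lengthscale of $k_\delta$, define
\[
v(x)=v_{Q,i}(x)=4\iota\theta\,(x_i-z_i)\exp\Bigl(-\frac{|x-z|_2^2}{2s^2\ell_\delta^2}\Bigr).
\]

\emph{Step 2. Two targets with incompatible maximizers.} Fix a function $f\in A_{Q,i}$, and let $\gap_\pm$ be the gap functions of $f\pm v$. Within distance $2r/L$ of $z$ we have $\nabla v=4\iota\theta(e_i+\mathcal O(L^{-2}))$, so $|v(y)-v(x_*)|\ge2\iota\theta|y-x_*|$. Evaluate one of $f\pm v$ at $y$ and the other at $x_*$. For every $x$ this gives
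\begin{equation}\label{eq:sep}
\gap_+(x)+\gap_-(x)\ge|v(y)-v(x_*)|-\gap(y)\ge\iota^2L^{-C_0}\Delta .
\end{equation}
We have $\theta\le r^{a-1}$, and both (D) and (S) imply $\theta\le s^{a-1}$. Therefore $\theta\min\{h,s\}\le h^a$ for all $h\ge r$. If $h=|x-x_*|\ge r$, it follows that
\[
|v(x)|+|v(x_*)|\le C\iota\theta\min\{h,s\}\le C\iota h^a,\qquad
\gap_\pm(x)\ge(L^{-4}-C\iota)h^a\ge\frac{h^a}{2L^4}.
\]
In particular, the maximizers of $f\pm v$ lie within distance $r$ of $Q$. For $h\ge r$ we have $v(x)^2\le C\iota^2\theta^2s^{2-a}h^a$, and for $h<r$ we have $|v(x)|\le C\iota\Delta$. Hence, for all $x$,
\begin{equation}\label{eq:info}
v(x)^2\le C\iota^2\bigl(\Delta^2+L^4\gap_+(x)/R\bigr).
\end{equation}

\emph{Step 3. Testing.} Let $n=\lfloor R/\Delta\rfloor$, so that $1\le n\le T$ and $n\Delta^2\le1$. Put $R'=n\iota^2L^{-C_0}\Delta/2$, so that $L^{-C}R\le R'\le R$. Let $\Psi(\varphi,\mathbf y)$ be the probability that $R_T\ge R'$ when the target is $\varphi$ and the source observations are $\mathbf y$.

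Fix $\mathbf y$, and let $E=\{\sum_{t\le n}\gap_+(x_t)<R'\}$. On $E$, \eqref{eq:info} gives $\sum_{t\le n}v(x_t)^2\le\sigma^2/4$. Stop the interaction after round $n$, or just before the first observation that would take this sum above $\sigma^2/4$. The stopped transcript determines $E$. Its laws under $f+v$ and $f-v$ have Kullback--Leibler divergence at most $4(\sigma^2/4)/(2\sigma^2)=1/2$. By Pinsker's inequality, the two probabilities of $E$ differ by at most $1/2$. Off $E$, the regret under $f+v$ is at least $R'$. On $E$, the regret under $f-v$ is at least $R'$, by \eqref{eq:sep}. Hence
\begin{equation}\label{eq:test}
\Psi(f+v,\mathbf y)+\Psi(f-v,\mathbf y)\ge1/2\qquad\text{for all }f\in A_{Q,i}\text{ and all }\mathbf y .
\end{equation}

\emph{Step 4. The source data do not reveal the perturbation.} We shift the Gaussian element $(g,\delta,\varepsilon^{(0)})$ so that $f$ changes by $v$ and the source observations stay fixed.

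Under (D), shift $\delta$ by $v$. For Mat\'ern, \eqref{eq:bump} gives $\|v\|_{k_\delta}\le C\iota\theta s^{1-\nu_\delta}/\tau\le C\iota$. For SE, $v=4\iota\theta\ell_\delta^2\,\partial_{z_i}\bar k_\delta(\cdot,z)$, which has norm at most $C\iota\theta/\tau\le C\iota$. In this case we retain all cells.

Under (S), shift $g$ by $v$ and each $\varepsilon_j^{(0)}$ by $-v(x_j^{(0)})$. The squared Cameron--Martin norm of this shift is
\[
\|v\|_{k_g}^2+\sigma_0^{-2}\sum_jv(x_j^{(0)})^2\le C\iota^2(1+s^{2\nu}n_Q),\qquad
n_Q=\sum_j\exp\Bigl(-\frac{|x_j^{(0)}-z|_2^2}{2s^2\ell_\delta^2}\Bigr).
\]
We retain the cells with $n_Q\le\iota^{-1}L^{C_0+1}Ns^d$. For them the squared norm is at most $CL^{-5}$.

To see that little probability is lost, extend $f$ to a stationary process on $\mathbb R^d$. Consider the event that $Q$ contains a point where $f$ exceeds all its other values within distance $1/8$. For cells inside one cube of side $1/8$, these events are disjoint, and by stationarity all cells give the same probability. Hence $\PP(x_*\in Q\cap\D_0)\le C\operatorname{vol}(Q)$. Since cells have side at most $s$, we also have $\sum_Q\operatorname{vol}(Q)n_Q\le CNs^d$. By Markov's inequality, the discarded cells carry at most $C\iota L^{-C_0-1}$ of the probability of $A$. This is at most $\PP(A)/2$, because $p=1$.

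\emph{Step 5. Averaging.} Now let $f$ be random and let $\mathbf y^{(0)}$ be the source observations. By Step~2, $f\mp v_{Q,i}\in A_{Q,i}$ forces $Q$ to lie within distance $r$ of the maximizer of $f$. So at most $CL^d$ of these events occur together. Sum over retained cells, coordinates and signs, and apply Lemma~\ref{lem:gauss}(b) with the shifts of Step~4:
\begin{align*}
CL^d\,\PP(R_T\ge R')
&\ge\sum_{Q,i,\pm}\E\bigl[\one[f\mp v_{Q,i}\in A_{Q,i}]\,\Psi(f,\mathbf y^{(0)})\bigr]\\
&\ge\frac12\sum_{Q,i,\pm}\E\bigl[\one[f\in A_{Q,i}]\,\Psi(f\pm v_{Q,i},\mathbf y^{(0)})\bigr]-\negl
\ \ge\ \frac{\PP(A)}8-\negl .
\end{align*}
The last inequality uses \eqref{eq:test}. Step~1 completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Take $R=S_N$, $\Delta=R/T$, $r=\Delta^{1/a}$ and $s=\Delta^{1/\max\{\nu,2\nu-2\}}$. Then $r\le s$, $\theta=s^{\nu-1}$ and $Ns^{2\nu+d}\le1$. Also $R\theta^2s^{2-a}=R\Delta\le1$. Apply Proposition~\ref{prop:test} with (S).

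(b) Let $(r,\Delta)$ be feasible in \eqref{eq:pi}. If $\Delta>r^\nu$, increase $r$ to $\Delta^{1/\nu}$, which preserves feasibility and the value of the objective. Take $s=r$ if $\nu_\delta\le1$, and $s=\max\{r,s(R)\}$ otherwise.

Condition (D) follows from $\Delta\le\epsilon(R)r^b$. Indeed, $\epsilon(R)\le\tau$ always, and $\epsilon(R)=\tau s(R)^{\nu_\delta-1}$ when $1<\nu_\delta<\infty$. If $s=r$, then $R\theta^2s^{2-\nu}=(R\Delta)(\Delta/r^\nu)\le1$. Otherwise $s=s(R)$ and $\theta\le\epsilon(R)$, so the same inequality follows from \eqref{eq:par}. Apply Proposition~\ref{prop:test} and take the supremum over $(r,\Delta)$.

(c) Take $R=\min\{\sqrt T,T\tau^2\}$, $\Delta=R/T$, $r=\sqrt\Delta$ and $s=1$. Then $\theta=r\le\tau$ and $R\theta^2=R\Delta\le1$. Apply Proposition~\ref{prop:test} with (D).
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:bayes} and~\ref{cor:rates}}\label{app:cor}

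\paragraph{Space-filling designs exist.}
In the maximum-variance design, each of the $N$ points has posterior standard deviation at least $\bar\sigma$ when it is chosen. Lemmas~\ref{lem:approx}(a) and~\ref{lem:count}, applied to $g$ on $\D$ with noise $\sigma_0$, give $N\le C\bar\sigma^{-2-d/\nu}\log(1+N)$. So this design is space-filling.

\paragraph{Corollary~\ref{cor:bayes}.}
The lower bound is immediate from Theorem~\ref{thm:lower}. For the upper bound, $R_T\le2T\sup|f|$, so by Cauchy--Schwarz an event of probability $T^{-3}$ contributes $\mathcal O(1)$ to $\E R_T$. It therefore suffices to integrate the tail bounds of Theorem~\ref{thm:upper} up to $L^C\sqrt T$. For $\nu<2$ this gives
\[
\E R_T\le L^C\Bigl(1+\min\{\sqrt T,T\bar\sigma\}+\int_1^{\sqrt T}\pi(R)\,dR\Bigr),
\]
and the integral is at most $LV$. For $\nu\ge2$ it gives
\[
\E R_T\le L^C\bigl(1+\min\{\sqrt T,\ T(\tau^2+\bar\sigma^{2-2/\nu})\}\bigr).
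\]
Now insert the bound on $\bar\sigma$. If $N$ exceeds a large fixed power of $T$, the source term is $\mathcal O(1)$. Otherwise $\log 2N\le CL$.

\paragraph{Corollary~\ref{cor:rates}.}
Let $\tau=1$ and $\nu<2$. Then $\epsilon(R)=R^{-\kappa}\ge1/R$, since $\kappa\le1/2$. For given $\Delta$, the best choice in \eqref{eq:pi} is $r=(\Delta R^\kappa)^{1/b}\le1$, which gives $\Delta/r^\nu=\Delta^{1-\nu/b}R^{-\kappa\nu/b}$. This is largest at $\Delta=1/R$ if $\nu\le1$, and at $\Delta=R/T$ if $\nu>1$. Hence
\[
\pi(R)=\begin{cases}R^{-1+\nu(1-\kappa)/b},&\nu\le1,\\
\min\{1,\ T^{\nu-1}R^{-(\nu-1+\kappa\nu)}\},&1<\nu<2 .\end{cases}
\]

Suppose $\nu_\delta>\nu$. Then $\nu(1-\kappa)<b$. This is clear for $\nu_\delta\le1$, and otherwise it is equivalent to $(2-\nu)(\nu_\delta-\nu)>0$. It follows that $\bar\alpha<1/2$ and that $\pi(R)=\min\{1,(T^\alpha/R)^{c_1}\}$ for a constant $c_1>0$.

For the upper bound in (a), use Theorem~\ref{thm:upper}(a) with $R=(L/\rho)^CT^\alpha$. If this $R$ or $T\bar\sigma$ exceeds $\sqrt T$, use the bound $L^C\sqrt T$ instead. For the lower bound, use Theorem~\ref{thm:lower}(a) if $S_N\ge T^\alpha$, and Theorem~\ref{thm:lower}(b) with $R=T^\alpha$ otherwise. For (b), the function $R\pi(R)$ is maximized at $R=T^\alpha$ or at $R=\sqrt T$. Its values there are $T^\alpha$ and $T^{\nu(1-\kappa)/(2b)}$, so $V=T^{\bar\alpha}$.

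Finally, if $\nu_\delta=\nu<2$, then $\nu(1-\kappa)=b$ and $\pi(\sqrt T)=1$, so Theorem~\ref{thm:lower}(b) gives the lower bound $\sqrt T$. If $\nu\ge2$, Theorem~\ref{thm:lower}(c) gives it. In both cases it matches the first assertion of Theorem~\ref{thm:upper}. \qed

\end{document}
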